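\documentclass[12pt]{article}
\usepackage[left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,indentfirst,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\vt{{\bf\tilde v}}
\def\bB{{\boldsymbol B}}
\def\bP{{\boldsymbol P}}
\def\bR{{\boldsymbol R}}
\def\bX{{\boldsymbol X}}
\def\bY{{\boldsymbol Y}}
\def\bZ{{\boldsymbol Z}}
\def\bI{{\bf I}}
\def\bfP{{\bf P}}
\def\bm{{\bf m}}
\def\bp{{\bf p}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\sig{{\boldsymbol\sigma}}
\def\bal{{\boldsymbol\alpha}}
\def\bet{{\boldsymbol\beta}}
\def\bxi{{\boldsymbol\xi}}
\def\Lam{{\boldsymbol\Lambda}}
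\def\sF{\mathscr F}
\def\sG{\mathscr G}
\def\sH{\mathscr H}
\def\cC{\mathcal C}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\dE{\mathbb E}
\def\dP{\mathbb P}
\def\dR{\mathbb R}
\def\e{\varepsilon}
\def\1{\mathbf 1}
\def\dif{\,\mathrm d}

\begin{document}
\title{Foreseen liquidity and news\\ in Kyle's model of informed trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-asset Kyle model when the insider knows not only the asset values but also the future path of liquidity and the dates and contents of all public news. Their joint law is arbitrary, subject to square-integrable values and a noise volatility bounded above and below. Strategies are continuous, of finite variation, and taken in weak formulation. We prove that an equilibrium exists whenever the set of news dates is almost surely Lebesgue-null and the square roots of its gaps are summable, in particular whenever it is finite. The condition is sharp: every random calendar that violates it, followed by one quiet period, carries a one-asset market with no equilibrium among bounded pricing rules. Our equilibrium price is the gradient of a convex function of cumulative order flow. It never jumps at news, and its price impact decreases in conditional mean, which reverses the behavior known for unforeseen liquidity. The proof solves a causal transport problem and uses an entropy estimate to realize an optimal coupling by a finite amount of trading.

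\medskip
\noindent\textbf{Keywords:} Kyle model, stochastic liquidity, random announcement date, causal optimal transport, enlargement of filtrations

\medskip
\noindent\textbf{MSC (2020):} 91G15, 60G44, 60H30, 49Q22
\end{abstract}

\tableofcontents

\section{Introduction}

In the model of Kyle \cite{kyle}, an informed trader hides her orders among those of noise traders, and a competitive market maker infers what he can from the total. Back \cite{back} solves the continuous-time model for non-Gaussian values, and Back, Cocquemas, Ekren, and Lioui \cite{bcel} solve it for several assets by optimal transport; see also \cite{cenv}. Collin-Dufresne and Fos \cite{cdf} let the noise volatility be random and find that market depth is then a martingale. Ekren, Mostowski, and \v{Z}itkovi\'c \cite{emz} extend this to one non-Gaussian asset. Ekren, Nikitopoulos, and Vy \cite{env}, whose work is our starting point, treat several Gaussian assets. They obtain the speed at which information enters prices from a variational problem suggested by causal optimal transport, and they construct an equilibrium when its dual optimizer is a true, interior martingale.

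In these models the insider knows what the assets are worth, but she knows no more than the market about how much noise there will be, or about when her secret will come out. A corporate insider often does. Random announcement dates that surprise the insider too are treated in \cite{bb,cs,cetin}. For a date that she knows, Campi and \c{C}etin \cite{cc} construct an equilibrium when it is a default time with the law of a Brownian first passage time; Acciaio and \c{C}etin \cite{ac} study related bridges of killed diffusions. Corcuera, Di Nunno, Farkas, and {\O}ksendal \cite{cdfo} give conditions for equilibrium within a class of pricing rules and show that the price must then reach the value by the announcement. We know of no existence theorem for a date of general law, even with one asset, and of none for privately foreseen liquidity.

This paper treats both at once. The insider knows a \emph{scenario}, consisting of the asset values and the whole path of a public signal that drives liquidity and may also carry news about values. We prove existence for every square-integrable prior and every noise volatility bounded above and below, provided that the news dates form a null set and
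\[
\sum_{\text{gaps between news dates}}\sqrt{\text{length of the gap}}<\infty\qquad\text{a.s.}
\]
No condition is placed on the contents of the news, and the condition on the dates is sharp.

The construction follows the transport viewpoint of \cite[Appendix A]{env}, with one change of substance: order flow may now predict future liquidity. The primal problem becomes a distribution-constrained control problem, of which the stopping problems of \cite{bm,bees} are close relatives. The dual variable is no longer a martingale. It is a random convex function that is a supersolution of the backward heat equation in every scenario. The main difficulty is to turn an optimal coupling into a trading strategy. The order flow must remain a semimartingale after the scenario is revealed, and there is no explicit bridge to which one could appeal. The link between causal transport and such enlargements is developed in \cite{las,abz}; what we add is an entropy estimate for an optimal coupling which does not depend on the prior.

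Section~\ref{sec:main} states the results. Besides existence, it shows that the equilibrium price is continuous, that price impact decreases in conditional mean, and that all equilibria with square-integrable pricing rules apply the same pricing function to the unexpected order flow. Section~\ref{sec:var} presents the primal and dual problems, and section~\ref{sec:ex} gives examples. The proofs are in the appendices, with the entropy estimate in appendix~\ref{app:impl}.

\subsection{Notations}
Inequalities between symmetric matrices are in the operator order, $|\cdot|$ is the Euclidean norm or the length of an interval, and $\bR_{\cdot\wedge t}$ is the path $\bR$ stopped at $t$. Conditional expectations of variables that are bounded below by an integrable variable are allowed to be infinite.

Fix a smooth, compactly supported probability density $\rho$ on $\dR^n$. For a convex $f:\dR^n\to\dR$ with subdifferential $\partial f$, we set
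\begin{equation}\label{eq:grad}
\nabla f(\by):=\lim_{\e\downarrow0}D_{\by}\int f(\by+\e\bz)\rho(\bz)\dif\bz=\int Dh(\bz)\rho(\bz)\dif\bz\in\partial f(\by),
\end{equation}
where $h$ is the support function of $\partial f(\by)$. The limit exists at every $\by$, because the convex functions $\bz\mapsto(f(\by+\e\bz)-f(\by))/\e$ converge to $h$. It is the usual gradient wherever $f$ is differentiable.

\section{The model}

\subsection{Informal description}
There are $n$ assets, whose values $\vt$ are paid out after trading ends at time $T$. A public signal $\bR$ determines the volatility of noise trading and may be correlated with $\vt$ in any way. The market maker sees $\bR$ and the aggregate order flow as they unfold. The insider knows $\vt$ and the entire path of $\bR$ at time $0$. She does not know future noise trades.

\subsection{Probabilistic set-up and definitions}
A \emph{scenario} is a pair $\vartheta=(\bR,\vt)$, where $\bR:[0,T]\to\dR^d$ is c\`adl\`ag with $\bR_0=0$, and $\vt\in\dR^n$. Let $\Theta$ be the Polish space of scenarios and $\sF^{\bR}_t=\sigma(\bR_{\cdot\wedge t})$. The data of the model are a prior $\mu$ on $\Theta$ and an $\sF^{\bR}$-predictable process $\sig$ of symmetric matrices. Throughout, we assume that for some $\kappa\ge1$,
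\begin{equation}\label{eq:standing}
\dE|\vt|^2<\infty,\qquad \kappa^{-1}\bI\le\sig_t\le\kappa\bI .
\end{equation}
We write $\gamma_{s,t}$ for the centered Gaussian law with covariance $\int_s^t\sig_r^2\dif r$. It depends on the scenario.

\begin{definition}[Calendar]
The \emph{calendar} $\cT$ is the closed set consisting of $0$, $T$, and the times in no neighborhood of which $\bR$ is constant. Its \emph{gaps} are the components $J$ of $[0,T]\setminus\cT$. We put
\[
\Gamma:=\sum_{J}\sqrt{|J|}\quad\text{if $\cT$ is Lebesgue-null},\qquad \Gamma:=\infty\quad\text{otherwise}.
\]
\end{definition}

\begin{definition}[Trading strategy]
A \emph{trading strategy} is a continuous adapted process $\bX$ of finite variation, with $\bX_0=0$, on a filtered space $(\Omega,(\sG_t),\dP)$ satisfying the usual conditions. The space carries a $\sG_0$-measurable scenario $\vartheta\sim\mu$ and an $n$-dimensional $\sG$-Brownian motion $\bB$. The \emph{noise demand} and the \emph{order flow} are
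\[
\bZ_t=\int_0^t\sig_s\dif\bB_s,\qquad \bY=\bX+\bZ .
\]
The market maker's filtration $\sF^M$ is the usual augmentation of the one generated by $(\bR,\bY)$, and $\bm$ is the c\`adl\`ag version of $\dE[\vt\mid\sF^M_t]$. The strategy is \emph{inconspicuous} if $\bY$ is an $\sF^M$-martingale.
\end{definition}

\begin{definition}[Pricing rule and admissibility]
A \emph{pricing rule} $\bfP$ is a predictable $\dR^n$-valued functional of the paths $(\bR,\bY)$. The realized price and the insider's wealth are
\[
\bP_t=\bfP_t(\bR,\bY)\quad(0<t\le T),\qquad \Pi_t=\int_0^t(\vt-\bP_s)^\top\dif\bX_s .
\]
A strategy is \emph{admissible for $\bfP$} if $\int_0^T|\bP_s||\mathrm d\bX_s|<\infty$ a.s.\ and $\inf_t\Pi_t$ is bounded below by an integrable random variable.
\end{definition}

\begin{definition}[Equilibrium]
A pricing rule and an admissible strategy $\bX^*$ form an \emph{equilibrium} if:
\begin{enumerate}[label=(\roman*)]
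\item (\emph{Optimality}) every admissible $\bX$ satisfies $\dE[\Pi_T(\bX)\mid\vartheta=\cdot\,]\le\dE[\Pi_T(\bX^*)\mid\vartheta=\cdot\,]$, $\mu$-a.e.;
\item (\emph{Rationality}) under $\bX^*$, almost surely $\bP_t=\bm_t$ for all but countably many $t$.
\end{enumerate}
\end{definition}

\begin{remark}
The probability space is part of the strategy, so the formulation is weak (compare \cite{qz}) and randomized strategies are allowed. The exceptional times in (ii) leave room for jumps of $\bm$, so continuity of prices is not built into the definition.
\end{remark}

\section{Main result}\label{sec:main}

Prices are generated by the following object, which section~\ref{sec:var} obtains by duality.

\begin{definition}[Potential]
A \emph{potential} is an $\sF^{\bR}$-predictable family of convex functions $\varphi_t:\dR^n\to\dR$, $0<t\le T$, which in almost every scenario is left-continuous in $t$ and satisfies
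\begin{equation}\label{eq:super}
\int\varphi_t(\by+\bx)\,\gamma_{s,t}(\mathrm d\bx)\le\varphi_s(\by),\qquad \int\varphi_t\dif\gamma_{0,t}\le0,\qquad 0<s<t\le T,\ \by\in\dR^n .
\end{equation}
\end{definition}

By Jensen's inequality, a potential is nonincreasing in $t$.

\begin{theorem}[Equilibrium on a thin calendar]\label{thm:main}
Assume \eqref{eq:standing} and $\Gamma<\infty$ a.s. Then there are a potential $\varphi$ and an absolutely continuous strategy $\bX^*$ which form an equilibrium with the pricing rule
\begin{equation}\label{eq:rule}
\bfP^*_t(\bR,\bY)=\nabla\varphi_t(\bY_t).
\end{equation}
The trading rate is a nonanticipative functional of $(\vartheta,\bY^*)$, and the rule is bounded if $\vt$ is. Along the equilibrium path:
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $\bX^*$ is inconspicuous, and $\dE\int_0^T|\mathrm d\bX^*_t|\le C(n,\kappa)\,\dE\Gamma$;
\item almost surely, $\bm$ is continuous, $\bm_T=\vt$, and for every $t\in(0,T]$ the function $\varphi_t$ is differentiable at $\bY^*_t$, with $\bP^*_t=\bm_t$;
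\item the insider's expected profit given $\vartheta$ is $\sup_{\by}\{\vt^\top\by-\varphi_T(\by)\}$, and its mean is the value $V$ of the problem \eqref{eq:primal};
\item the slippage $c_t(\bz):=\varphi_t(\bY^*_t+\bz)-\varphi_t(\bY^*_t)-\bz^\top\bP^*_t$ of an order $\bz\in\dR^n$ satisfies $\dE[c_t(\bz)\mid\sF^M_s]\le c_s(\bz)$ for $0<s<t\le T$;
\item if $\dP(t\in\cT)=0$, which holds for a.e.\ $t$, the price-impact matrix $\Lam_t=D^2\varphi_t(\bY^*_t)$ exists a.s., and for any two such times $s<t$,
\[
\dE[\Lam_t\mid\sF^M_s]\le\Lam_s .
\]
\end{enumerate}
\end{theorem}

The form \eqref{eq:rule} and the continuity of prices are not special to our construction.

\begin{theorem}[Other equilibria]\label{thm:other}
In the setting of Theorem~\ref{thm:main}, let $(\bfP,\bX)$ be any equilibrium such that $\sup_t|\bfP_t(\bR,\bY^*)|$ is square integrable. (This holds for $\bfP^*$ and for every rule of polynomial growth in $\sup_t|\bY_t|$.) Let $\hat\bY$ be the $\sF^M$-martingale part of its order flow. Then the insider's expected profit is $V$, the process $\bm$ is continuous, $\bm_T=\vt$, and
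\[
\bm_t=\nabla\varphi_t(\hat\bY_t),\qquad 0<t\le T,
\]
with the same potential $\varphi$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\cT_0$ be any random closed subset of $[0,1]$ containing $0$ and $1$. There is a one-asset market satisfying \eqref{eq:standing}, with $T=2$, calendar $\cT_0\cup\{2\}$, and a value $\tilde v=\pm1$ independent of $\bR$, which has an equilibrium with a bounded pricing rule if and only if $\Gamma<\infty$ a.s.
\end{theorem}

In that market the news concerns liquidity only, and any price that is the mean of some belief about $\tilde v$ is bounded. Theorems~\ref{thm:main} and~\ref{thm:other} are proved in appendix~\ref{app:eq}, and Theorem~\ref{thm:sharp} in appendix~\ref{app:ver}.

\section{The variational construction}\label{sec:var}

\subsection{The primal problem}
Let $\cC$ be the set of joint laws $\pi$ of a scenario $\vartheta\sim\mu$ and a continuous process $\bet$ which is an $n$-dimensional Brownian motion in the filtration $\sF^{\bR,\bet}$ generated by $(\bR,\bet)$. The primal problem is
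\begin{equation}\label{eq:primal}
V:=\sup_{\pi\in\cC}\dE^\pi[\vt^\top\bY_T],\qquad \bY_t=\int_0^t\sig_s\dif\bet_s .
\end{equation}
Past news may not predict future order flow, but past order flow may predict future news. Every inconspicuous strategy gives an element of $\cC$, through $\bet=\int\sig^{-1}\dif\bY$. The converse is false, and this is the only place where the calendar matters.

\begin{proposition}\label{prop:primal}
The set $\cC$ is weakly compact and the objective in \eqref{eq:primal} is continuous on it.
\end{proposition}

\begin{theorem}[Implementation]\label{thm:impl}
If $\Gamma<\infty$ a.s., there is an inconspicuous, absolutely continuous strategy $\bX^*$ with $\dE[\vt^\top\bY^*_T]=V$. Its rate is a nonanticipative functional of $(\vartheta,\bY^*)$, and $\dE\int_0^T|\mathrm d\bX^*_t|\le C(n,\kappa)\dE\Gamma$. If $\dP(t\in\cT)=0$, then $\bY^*_t$ has a density given $\vartheta$.
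\end{theorem}

The proofs are in appendices~\ref{app:dual} and~\ref{app:impl}, respectively.

\subsection{The dual problem}
The dual variables are a potential $\varphi$ and a multiplier $\psi(\vartheta)$ for the constraint $\vartheta\sim\mu$, subject to
\begin{equation}\label{eq:feas}
\varphi_t(\by)+\psi\ge\vt^\top\by,\qquad 0<t\le T,\ \by\in\dR^n,
\end{equation}
and the aim is to make $\dE\psi$ small. The remaining results of this section hold for every calendar.

\begin{proposition}\label{prop:dual}
There are a potential $\varphi$ and a function $\psi\ge0$ on $\Theta$ which satisfy \eqref{eq:feas} a.s., $\dE\psi\le V$, and
\begin{equation}\label{eq:dualbound}
\dE^\pi[\varphi_t(\bY_t)+\psi]\le V,\qquad \pi\in\cC,\ 0<t\le T.
\end{equation}
If $|\vt|\le K$, then each $\varphi_t$ is $K$-Lipschitz.
\end{proposition}

The proof is in appendix~\ref{app:dual}. We fix this pair for the rest of the paper.

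\subsection{Duality and rational pricing}
The next two statements are weak duality and complementary slackness. They give optimality and rationality, and are proved in appendix~\ref{app:eq}.

\begin{proposition}\label{prop:upper}
Every strategy that is admissible for \eqref{eq:rule} satisfies $\dE[\Pi_T\mid\vartheta]\le\psi$.
\end{proposition}

\begin{proposition}\label{prop:contact}
Let $\bY$ be the order flow of a strategy with $\dE[\vt^\top\bY_T]=V$. Let $\sF\subset\sG$ be a filtration satisfying the usual conditions, to which $\bR$ is adapted and in which $\bY$ is a martingale, and let $\bm_t=\dE[\vt\mid\sF_t]$. Then, almost surely, $\bm$ is continuous, $\bm_T=\vt$, $\varphi_T(\bY_T)+\psi=\vt^\top\bY_T$, and
\[
\partial\varphi_t(\bY_t)=\{\bm_t\},\qquad 0<t\le T.
\]
Moreover, $\varphi_t(\bY_t)$ is an $\sF$-martingale on $(0,T]$, and
\begin{equation}\label{eq:shift}
\dE[\varphi_t(\bY_t+\bz)\mid\sF_s]\le\varphi_s(\bY_s+\bz),\qquad 0<s<t\le T,\ \bz\in\dR^n .
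\end{equation}
\end{proposition}

\section{Verification and examples}\label{sec:ex}

\subsection{Kyle 1985, Back 1992, and Back, Cocquemas, Ekren, and Lioui 2020}
If $\bR\equiv0$, then $\Gamma=\sqrt T$, and $\sig$ and $\varphi$ are deterministic. By Theorem~\ref{thm:main}(ii), $\nabla\varphi_T$ is the Brenier map from $\gamma_{0,T}$ to the law of $\vt$, and $\bP^*_t=\dE[\nabla\varphi_T(\bY^*_T)\mid\bY^*_t]$. These are the prices of \cite{kyle,back} and of the risk-neutral case of \cite{bcel}.

\subsection{Liquidity regimes}
If $\bR$ is piecewise constant with $N<\infty$ jumps, then $\Gamma\le\sqrt{(N+1)T}$. This covers liquidity driven by a finite-state Markov chain, as in an example of \cite{cdf}, when the insider foresees the chain. The matrices $\sig_t$ need not commute, and $\vt$ need be neither Gaussian nor independent of liquidity.

\subsection{A privately known announcement date}
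Suppose that $\vt$ is announced at a random date $\tau\in(0,T]$ known only to the insider. Take $\bR_t=(1,\vt)\1_{\{t\ge\tau\}}$ and $\sig=\bI$.

\begin{corollary}\label{cor:date}
For every joint law of $(\tau,\vt)$ with $\dE|\vt|^2<\infty$, there is an equilibrium in which $\bY^*$ is an $\sF^M$-Brownian motion and, for deterministic convex functions $\phi_t$,
\[
\bP^*_t=\nabla\phi_t(\bY^*_t)\quad(0<t\le\tau),\qquad \lim_{t\uparrow\tau}\bP^*_t=\nabla\phi_\tau(\bY^*_\tau)=\vt .
\]
\end{corollary}

\begin{proof}
Here $\Gamma\le\sqrt{2T}$. By predictability, $\varphi_t$ is deterministic on $\{t\le\tau\}$. Since $\bm_\tau=\vt$, the claim follows from Theorem~\ref{thm:main}(i) and (ii).
\end{proof}

The insider earns nothing after $\tau$, so this is also an equilibrium when the market closes at $\tau$. The last identity is a space--time form of Brenier's theorem: the given law is that of $(\tau,\nabla\phi_\tau(\bY^*_\tau))$ for a possibly randomized stopping time $\tau$ of a Brownian motion.

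\subsection{Liquidity forecasts}\label{sec:forecast}
We now describe the market of Theorem~\ref{thm:sharp}. Let $\cT_0$, a scalar Brownian motion $W$, and a fair sign $\tilde v$ be independent. For $0\le t\le2$ put
\[
\ell_t=\max(\cT_0\cap[0,t]),\qquad \zeta_t=|W_{\ell_t}|,\qquad \bR_t=(\ell_t,\zeta_t).
\]
Let $\sigma_t=1$ for $t\le1$ and $\sigma_t^2=a(\zeta_1)$ for $t>1$, where $a(r)=1+e^{-|r|}$. At each date in $\cT_0$ the public thus receives a forecast of liquidity on $(1,2]$.

\begin{proposition}\label{prop:forecast}
In every equilibrium of this market with a bounded pricing rule, the martingale part $\hat Y$ of the order flow satisfies $\tilde v=\operatorname{sgn}\hat Y_2$ and $|\hat Y_t|=\zeta_t$ for all $t\in\cT_0$, a.s.
\end{proposition}

The proof is deferred to appendix~\ref{app:ver}. The order flow must therefore anticipate every forecast exactly. For $\cT_0=\{1\}\cup\{1-k^{-p}:k\ge1\}$ with $p>0$, Theorem~\ref{thm:sharp} says that this is possible if and only if $p>1$. For $\cT_0=[0,1]$ it is impossible.

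For $\cT_0=\{0,1\}$ the proposition determines the prices. With $\Phi$ the normal distribution function,
\[
\nabla\varphi_1(y)=2\Phi\Big(\frac{y}{\sqrt{a(y)}}\Big)-1,\qquad \nabla\varphi_t(y)=2\Phi\Big(\frac{y}{\sqrt{(2-t)a(\zeta_1)}}\Big)-1,\quad 1<t<2 .
\]
As $t\downarrow1$, the two functions agree at $y=Y^*_1=\pm\zeta_1$, but the first is strictly steeper there. The news leaves the price unchanged and lowers price impact, whatever it says.

\section{Economic interpretation}

When nobody foresees liquidity, the insider holds an option to wait for it. In the equilibria of \cite{cdf,env} depth is a martingale, so price impact, its inverse, rises in conditional mean and offsets that option. When she foresees liquidity, an offset on average is not enough, since she knows in which scenarios waiting pays. The market maker must protect himself in each scenario, which is the content of \eqref{eq:super}. Price impact then falls in conditional mean.

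Continuity of prices has a similar explanation. If a news item moved the price, the insider would trade just before it. In equilibrium she has already put into the order flow everything that the item says about the expected value. Steering the order flow over a gap $J$ takes a volume of order $\sqrt{|J|}$, which explains the role of $\Gamma$.

\section{Conclusion}
Under \eqref{eq:standing}, an insider who foresees liquidity and news has an equilibrium for every prior with $\Gamma<\infty$ a.s., and this condition cannot be weakened as a condition on the calendar. Three questions remain. We construct the equilibrium order flow as a weak solution of its feedback equation and do not prove that it is a strong one. Theorem~\ref{thm:sharp} concerns strategies of finite variation, and says nothing about diffusive trading ahead of news as in \cite{fhr}. Finally, we do not treat partial foresight, which would interpolate between this model and that of \cite{env}; in particular, we make no claim about the martingale dual condition of that paper.

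\appendix

\section{Proofs for the variational duality}\label{app:dual}

We first discretize the data. For $k\ge1$ let $t_j=jT2^{-k}$. Choose finite $\sigma$-fields $\sH^k_{t_0}\subset\sH^k_{t_1}\subset\dots\subset\sH^k_T$ on $\Theta$ such that, as $k\to\infty$, $\sH^k_t$ increases to $\sF^{\bR}_t$ for dyadic $t<T$, and $\sH^k_T$ increases to $\sigma(\vartheta)$. Let $\vt^k=\dE[\vt\mid\sH^k_T]$. Let $\sig^k$ be the conditional expectation of $\sig$, under $\mathrm dt\otimes\mu$, given the sets $(t_j,t_{j+1}]\times A$ with $A\in\sH^k_{t_j}$. It obeys the bounds in \eqref{eq:standing}; let $\gamma^k_{s,t}$ be the corresponding Gaussian laws.

By martingale convergence, $\vt^k\to\vt$ and $\sig^k\to\sig$ a.e.\ and in $L^2$. We keep only a subsequence of indices along which the $L^2$ errors are summable. The integrals $\bY^k=\int\sig^k\dif\bet$ are defined pathwise. Under each $\pi\in\cC$ they converge to $\bY$ a.s.\ uniformly, and in $L^2$ at a rate independent of $\pi$. In particular, $\bY_t-\bY_s$ is a fixed Borel function of $\bR_{\cdot\wedge t}$ and the increments of $\bet$ on $[s,t]$.

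\begin{proof}[Proof of Proposition~\ref{prop:primal}]
The couplings of $\mu$ with Wiener measure form a weakly compact set. Since the marginals are fixed, $\pi\mapsto\dE^\pi[f(\vartheta)g(\bet)]$ is continuous on it for all square-integrable $f,g$: approximate them in $L^2$ by bounded continuous functions. The set $\cC$ is defined by the independence of $\sF^{\bR,\bet}_t$ and the increments of $\bet$ after $t$, for dyadic $t<T$. This is a family of equations between such expectations, so $\cC$ is closed. Finally, $\dE^\pi[(\vt^k)^\top\bY^k_T]$ is a finite sum of such expectations and converges to the objective uniformly on $\cC$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
\emph{Step 1: a finite tree.} Fix $k$. The atoms of positive mass of the $\sH^k_{t_j}$ form a tree; let $p$ be the law that $\mu$ induces on its leaves. A \emph{policy} is a joint law of a leaf and a Brownian motion $\bet$ such that, for each $j$, the increments of $\bet$ after $t_j$ are independent of the pair formed by $\bet_{\cdot\wedge t_j}$ and the leaf's ancestor at time $t_j$. Let $V_k(q)$ be the supremum of $\dE[(\vt^k)^\top\bY^k_T]$ over policies whose leaf has law $q$. Mixtures of policies are policies, so $V_k$ is finite and concave on the simplex. As $p$ is in its relative interior, there is a function $\psi^k$ on the leaves with $V_k(q)\le\int\psi^k\dif q$ for all $q$, and equality at $q=p$. Hence every policy satisfies $\dE[(\vt^k)^\top\bY^k_T-\psi^k]\le0$.

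Define, backward in time,
\[
\varphi^k_T(\by)=(\vt^k)^\top\by-\psi^k,\qquad \varphi^k_t=\gamma^k_{t,t_{j+1}}*\max\varphi^k_{t_{j+1}},\quad t_j\le t<t_{j+1},
\]
where the maximum is over the children of the current atom of $\sH^k_{t_j}$. The policy that moves at each $t_{j+1}$ to a child maximizing $\varphi^k_{t_{j+1}}(\bY^k_{t_{j+1}})$ has $\dE[(\vt^k)^\top\bY^k_T-\psi^k]=\varphi^k_0(0)$. Thus $\varphi^k_0(0)\le0$. The functions $\varphi^k_t$ are convex, $\|\vt^k\|_\infty$-Lipschitz, and $\sF^{\bR}_t$-measurable for $t<T$, and they satisfy \eqref{eq:super} with $\gamma^k$. In particular $\varphi^k_t\ge\varphi^k_T$ and $\psi^k\ge0$. The maximum above is $\sF^{\bR}_{t_j}$-measurable, so $\varphi^k_t(\bY^k_t)$ is a supermartingale on $[0,T)$ under every $\pi\in\cC$. Therefore
\begin{equation}\label{eq:tree}
\dE^\pi[\varphi^k_t(\bY^k_t)]\le0,\qquad \dE\psi^k=V_k(p).
\end{equation}

\emph{Step 2: $\limsup_kV_k(p)\le V$.} Take a policy with leaf law $p$ that is within $1/k$ of optimal, and draw $\vartheta$ from $\mu$ conditioned on the leaf. This gives a coupling $\pi_k$ of $\mu$ with Wiener measure. For $l\le k$, the independence required in $\cC$ holds under $\pi_k$ at the times of level $l$, with $\sH^l_t$ in place of $\sF^{\bR}_t$. So every cluster point of $(\pi_k)$ lies in $\cC$. By the Cauchy--Schwarz inequality and the discrete It\^o isometry, $\dE^{\pi_k}[(\vt^k)^\top\bY^k_T-(\vt^l)^\top\bY^l_T]$ tends to $0$ as $l\to\infty$, uniformly in $k\ge l$. Let $k\to\infty$ along any convergent subsequence, and then $l\to\infty$.

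\emph{Step 3: compactness.} The function $f^k_t(\by)=\varphi^k_t(\by)+\psi^k-(\vt^k)^\top\by$ is convex and nonnegative, and $\int f^k_t\dif\gamma^k_{0,t}\le\psi^k$. A convex function is at most its average over a ball around the point. Hence, on $\{|\by|\le r\}$, both $f^k_t$ and its Lipschitz constant are at most $C(t,r)\psi^k$.

As in \cite{env}, we pass to convex combinations. Koml\'os's theorem \cite{kom} states that an $L^1$-bounded sequence has a subsequence, all of whose further subsequences have Ces\`aro means converging a.s.\ to the same integrable limit. By a diagonal argument, along one subsequence the Ces\`aro means of $\psi^k$, and of $\varphi^k_t(\by)$ for dyadic $t\in(0,T)$ and rational $\by$, converge a.s. By convexity the convergence is locally uniform in $\by$. Call the limits $\psi$ and $\bar\varphi_t$. They satisfy \eqref{eq:feas}, and $\dE\psi\le V$ by Fatou's lemma.

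For $\e>0$ and large $k$, the covariance of $\gamma^k_{s,t}$ dominates $1-\e$ times that of $\gamma_{s,t}$, and Gaussian averages of a convex function increase with the covariance. Fatou's lemma, applied as $k\to\infty$ and then as $\e\to0$, gives \eqref{eq:super} for $\bar\varphi$ at dyadic times. Next, let $\pi\in\cC$. By the Lipschitz bound, the Ces\`aro means of $f^k_t(\bY^k_t)-f^k_t(\bY_t)$ tend to $0$ a.s. Fatou's lemma for the means of $f^k_t(\bY^k_t)\ge0$, together with \eqref{eq:tree} and Step 2, gives \eqref{eq:dualbound} for $\bar\varphi_t$.

Finally, let $\varphi_t$ be the decreasing limit of $\bar\varphi_r$ as dyadic $r$ increases strictly to $t$. It is predictable, left-continuous, convex, and satisfies \eqref{eq:feas}. The convergence is locally uniform, so \eqref{eq:super} and \eqref{eq:dualbound} pass to the limit by Fatou's lemma. A Lipschitz bound is preserved at every step.
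\end{proof}

\section{Proof of the implementation theorem}\label{app:impl}

By Brownian scaling we take $T=1$. Constants $C$ depend only on $n$ and $\kappa$. A dyadic interval of level $j\ge0$ is $I=(s,s+\delta]\subset(0,1]$, with $\delta=2^{-j}$ and $s=s_I$ a multiple of $\delta$. Call $I$ \emph{quiet} if $s+2\delta\le1$ and $\bR$ is constant on $[s,s+2\delta]$, and let $Q_I$ be this event. For $\pi\in\cC$, let $H_I$ be the relative entropy, with respect to Wiener measure, of the conditional law of the increments of $\bet$ on $I$ given $(\vartheta,\bet_{\cdot\wedge s})$.

\subsection{The entropy estimate}

\begin{lemma}\label{lem:entropy}
There is a maximizer $\pi^*$ of \eqref{eq:primal} such that, for every dyadic $I=(s,s+\delta]$, every event $A\subset Q_I$ in $\sigma(\vartheta)$, and every $\sF^{\bR}_s$-measurable $w\in[0,1]$ that is positive on $A$,
\begin{equation}\label{eq:entropy}
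\dE^{\pi^*}[\1_AH_I]\le C\,\dE\big[\1_A(1+\log(1/w))+w\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $\sF=\sF^{\bR,\bet}$ and $\Xi_u=(\bR_{\cdot\wedge u},\bY_u)$.

\emph{Step 1: Markov maximizers.} Let $\pi$ be a maximizer, and let $u_i=i2^{-k}$. Define a law $\pi_k$ as follows. Successively in $i$, draw $\Xi_{u_{i+1}}$ and the increments of $\bet$ on $[u_i,u_{i+1}]$ from their joint $\pi$-conditional law given $\Xi_{u_i}$. At the end, draw $\vt$ from its $\pi$-conditional law given $\Xi_1$.

By induction, the triple formed by $\Xi_{u_i}$, $\Xi_{u_{i+1}}$ and these increments has the same law under $\pi_k$ as under $\pi$. Hence the second component of $\Xi_{u_i}$ is still $\int_0^{u_i}\sig\dif\bet$, and $(\vartheta,\bY_1)$ keeps its law. Since $\Xi_{u_i}$ is $\sF_{u_i}$-measurable, conditioning $\pi$ on it preserves the Brownian property of $\bet$ on $[u_i,u_{i+1}]$. So $\pi_k\in\cC$, and $\pi_k$ is a maximizer. Under $\pi_k$, for every grid point $u$,
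\begin{equation}\label{eq:markov}
\vartheta\text{ and }\sF_u\text{ are conditionally independent given }\Xi_u .
\end{equation}

\emph{Step 2: the estimate under $\pi_k$.} Let $I$ have level at most $k$, and put $t=s+\delta$ and $u=s+2\delta\le1$. Let $\bar\sig$ be $\sig$ evaluated on the stopped path $\bR_{\cdot\wedge s}$, and set
\[
\bxi=\Big(\int_s^u\bar\sig_r^2\dif r\Big)^{-1/2}\int_s^u\bar\sig_r\dif\bet_r,\qquad q=\pi_k(Q_I\mid\sF_s,\bxi).
\]
Given $\sF_s$, the vector $\bxi$ is standard normal. Let $\nu$ be the conditional law of the increments of $\bet$ on $I$ given $(\sF_s,\bxi)$. By Bayes' formula, its density with respect to Wiener measure is a ratio of two Gaussian densities, and is at most
\[
\bigg(\frac{\det\int_s^u\bar\sig_r^2\dif r}{\det\int_t^u\bar\sig_r^2\dif r}\bigg)^{1/2}e^{|\bxi|^2/2}\le(2\kappa^4)^{n/2}e^{|\bxi|^2/2}.
\]
Conditioning further on $Q_I$ gives a law that is at most $\nu/q$. On $Q_I$ we have $\sig=\bar\sig$ up to time $u$, so $\Xi_u$ is determined by $\sF_s$ and $\bxi$. By \eqref{eq:markov}, conditioning in addition on $\vartheta$ therefore does not change this law. Its relative entropy is at most $C+\eta$, where $\eta=|\bxi|^2/2+\log(1/q)$. By convexity of relative entropy,
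\[
\dE^{\pi_k}[\1_AH_I]\le\dE^{\pi_k}[\1_A(C+\eta)].
\]
Now $\dE^{\pi_k}[\1_{Q_I}e^{\eta/2}\mid\sF_s]=\dE^{\pi_k}[\sqrt q\,e^{|\bxi|^2/4}\mid\sF_s]\le2^{n/2}$, and $\eta\le2\log(1/w)+2we^{\eta/2}$ on $A$. This proves \eqref{eq:entropy} for $\pi_k$.

\emph{Step 3: the limit.} By Proposition~\ref{prop:primal}, a subsequence of $(\pi_k)$ converges to a maximizer $\pi^*$. Let $\mu(A)>0$. Since the law of $\vartheta$ is fixed, $\pi_k(\cdot\mid A)\to\pi^*(\cdot\mid A)$ weakly. The quantity $\dE^{\pi_k}[H_I\mid A]$ is the relative entropy of the law of $(\vartheta,\bet_{\cdot\wedge t})$ given $A$, with respect to the law of $(\vartheta,\bet_{\cdot\wedge s})$ given $A$ continued by independent Brownian increments. Both laws converge, and relative entropy is jointly lower semicontinuous. The right side of \eqref{eq:entropy} depends only on $\mu$, so the estimate holds for $\pi^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impl}}

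Work under $\pi^*$, and let $\sG$ be the usual augmentation of $\sigma(\vartheta,\bet_{\cdot\wedge t})$.

\emph{Step 1: geometry of the calendar.} Fix a scenario with $\Gamma<\infty$. Let $N_j\ge1$ be the number of intervals of level $j$ whose closure meets $\cT$. They lie in the $2^{-j}$-neighborhood of the null set $\cT$, so $N_j\le\sum_J\min(2^j|J|,2)$ and
\begin{equation}\label{eq:count}
\sum_j2^{-j/2}N_j\le C\Gamma .
\end{equation}
Both halves of a quiet interval are quiet. Let $\cW$ be the family of maximal quiet intervals. Its members are disjoint and cover $[0,1]\setminus\cT$. If $I=(s,s+\delta]\in\cW$, then $(s,s+2\delta)$ lies in a gap $J=(b,b')$. The parent of $I$ is not quiet, so $s\le b+\delta$ or $s\ge b'-4\delta$. Thus a gap contains at most five members of $\cW$ of each level.

For any dyadic $I$, let $a_I$ be the largest integer $a\le s/\delta$ such that $\bR$ is constant on $[s-a\delta,s]$. It is $\sF^{\bR}_s$-measurable. If $I\in\cW$ lies in $J$, then $(1+a_I)\delta\le|J|$. Hence
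\begin{equation}\label{eq:whitney}
\sum_{I\in\cW}\sqrt{|I|}\big(1+\log(1+a_I)\big)\le5\sum_J\ \sum_{j:\,2^{-j}\le|J|}2^{-j/2}\big(1+\log(2^j|J|)\big)\le C\Gamma .
\end{equation}
Along level $j$, the number $a_I$ either increases by one or resets to zero, and it resets at most $N_j$ times. So the sum of $(1+a_I)^{-2}$ over that level is at most $4N_j$. By \eqref{eq:count}, the nondecreasing $\sF^{\bR}$-adapted process
\[
D_t:=\sum_{I:\,s_I\le t}\sqrt{|I|}\,(1+a_I)^{-2}
\]
satisfies $D_1\le C_0\Gamma$ for an absolute constant $C_0$.

\emph{Step 2: the drift.} We use F\"ollmer's theorem \cite{fol}: under a law with finite entropy $H$ relative to Wiener measure, the canonical process is a Brownian motion plus $\int\bal_r\dif r$, where $\bal$ is predictable and $\dE\int|\bal_r|^2\dif r=2H$. We apply it conditionally on the initial data $(\vartheta,\bet_{\cdot\wedge s})$. By \eqref{eq:entropy} with $w=1$, on $Q_I$ the process $\bet$ has such a $\sG$-drift $\bal^I$ on $I$. Put $\bal=\sum_{I\in\cW}\1_I\bal^I$.

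Since $\int_I|\bal^I_r|\dif r\le\sqrt{|I|}\,(1+\frac12\int_I|\bal^I_r|^2\dif r)$, we have for $\lambda>0$, with $A_I=\{I\in\cW,\ \Gamma\le\lambda\}$,
\[
\dE\Big[\1_{\{\Gamma\le\lambda\}}\int_0^1|\bal_r|\dif r\Big]\le\sum_I\sqrt{|I|}\;\dE[\1_{A_I}(1+H_I)].
\]
Apply \eqref{eq:entropy} with $w_I=(1+a_I)^{-2}\1_{\{D_{s_I}\le C_0\lambda\}}$. The indicator equals one on $A_I$, and $\sum_I\sqrt{|I|}\,w_I\le C_0(\Gamma\wedge\lambda)$. With \eqref{eq:whitney} this gives
\begin{equation}\label{eq:volume}
\dE\Big[\1_{\{\Gamma\le\lambda\}}\int_0^1|\bal_r|\dif r\Big]\le C\,\dE[\Gamma\wedge\lambda].
\end{equation}
In particular, $\int_0^1|\bal_r|\dif r<\infty$ a.s.

\emph{Step 3: no trading on the calendar itself.} Let $O_j$ be the union of the members of $\cW$ of level at most $j$. It is also the union of the quiet intervals of level $j$, so its complement in $(0,1]$ consists of at most $2N_j$ intervals of level $j$. The finite sum of increments
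\[
\bB^j_t=\int_0^t\1_{O_j}(r)\,(\mathrm d\bet_r-\bal_r\dif r)
\]
is a continuous $\sG$-martingale with bracket $\mathrm{Leb}(O_j\cap[0,t])\bI$. Since $\sum_j2^{-j}N_j<\infty$, Doob's inequality given $\vartheta$ shows that $\bB^j$ converges a.s.\ uniformly, and in $L^2$, to a $\sG$-Brownian motion $\bB$. On the other hand, $\bet$ has the Wiener law. By L\'evy's modulus of continuity, there is a finite random $K$ with
\[
\sup_t\Big|\bet_t-\bB^j_t-\int_0^t\1_{O_j}\bal_r\dif r\Big|\le K\sqrt j\,2^{-j/2}N_j,\qquad j\ge1 .
\]
By \eqref{eq:count}, the right side tends to zero along a subsequence. Hence $\bet=\bB+\int\bal_r\dif r$.

Set $\bX^*=\int\sig_r\bal_r\dif r$. Then $\bY^*=\int\sig\dif\bet$, and $(\bR,\bY^*)$ and $(\bR,\bet)$ generate the same augmented filtration. So $\bX^*$ is inconspicuous, has the stated feedback form, and attains $V$. The volume bound follows from \eqref{eq:volume} as $\lambda\to\infty$. Finally, a time $t\notin\cT$ lies in a quiet interval $I$. There $H_I<\infty$, so given $(\vartheta,\bet_{\cdot\wedge s_I})$ the law of $\bY^*_t$ is absolutely continuous with respect to a nondegenerate Gaussian law. \qed

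\section{Proofs for the equilibrium theorems}\label{app:eq}

\subsection{The wealth decomposition}

\begin{lemma}\label{lem:ito}
For every strategy, every $s>0$ and $\bz\in\dR^n$, and every choice of $\rho$ in \eqref{eq:grad}, almost surely
\[
\varphi_t(\bY_t+\bz)\le\varphi_s(\bY_s+\bz)+\int_s^t\nabla\varphi_r(\bY_r+\bz)^\top\dif\bY_r,\qquad s\le t\le T .
\]
\end{lemma}

\begin{proof}
We use only the first inequality in \eqref{eq:super}, which is invariant under translation, so let $\bz=0$. By left continuity we may fix $t$. The functions $f_r(\by)=\int\varphi_r(\by+\e\bx)\rho(\bx)\dif\bx$ are smooth, convex, $\sG_0$-measurable, and satisfy the same inequality. Since $\varphi_T\le\varphi_r\le\varphi_s$, their derivatives are locally bounded, uniformly in $r\in[s,T]$.

Take a partition $(r_i)$ of $[s,t]$ with step $\Delta$, and write $g_i=f_{r_{i+1}}$. In $f_{r_i}\ge\gamma_{r_i,r_{i+1}}*g_i$, subtract the tangent plane of $g_i$ at $\by$. The integrand is then nonnegative, so we may discard $|\bx|>1$ and apply Taylor's formula. For $\by$ in the range of $\bY$ and a finite random $K$, this gives
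\[
f_{r_i}(\by)-g_i(\by)\ge\frac12\int_{r_i}^{r_{i+1}}\operatorname{tr}\big(\sig_r^2D^2g_i(\by)\big)\dif r-K\Delta^{3/2}.
\]
Take $\by=\bY_{r_i}$ and combine this with It\^o's formula for $g_i(\bY)$:
\[
f_{r_{i+1}}(\bY_{r_{i+1}})-f_{r_i}(\bY_{r_i})\le\int_{r_i}^{r_{i+1}}Dg_i(\bY_r)^\top\dif\bY_r+K\int_{r_i}^{r_{i+1}}|\bY_r-\bY_{r_i}|\dif r+K\Delta^{3/2}.
\]
Sum over $i$ and let $\Delta\to0$. The integrands $Dg_i(\bY_r)$ are pathwise bounded, and they converge to $Df_r(\bY_r)$ except at the countably many discontinuities of the monotone map $r\mapsto\varphi_r$. As $\bY$ is continuous, the integrals converge in probability. This proves the inequality for $f$. Now let $\e\to0$, using \eqref{eq:grad} and the same bounded convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\Psi_t=\Pi_t+\varphi_t(\bY_t)+\psi-\vt^\top\bY_t$. By \eqref{eq:feas} and Lemma~\ref{lem:ito},
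\[
\Pi_t\le\Psi_t\le\Psi_s-\int_s^t(\vt-\bP_r)^\top\dif\bZ_r,\qquad 0<s\le t .
\]
By admissibility, localization and Fatou's lemma, $\dE[\Pi_T\mid\sG_s]\le\Psi_s$. Let $L_s$ be the c\`adl\`ag version of $\dE[\Pi_T\wedge k\mid\sG_s]$. Since $\Psi$ is left-continuous, a.s.\ $L_{s-}\le\Psi_s$ for all $s>0$. Hence $L_0\le\psi+\liminf_{s\downarrow0}\varphi_s(\bY_s)$, and it suffices to show that this lower limit is at most $0$.

By convexity, $\varphi_s(\bY_s)\le\varphi_s(\bZ_s)+\bP_s^\top\bX_s$. Given $\vartheta$, \eqref{eq:super} makes $\varphi_s(\bZ_s)$ a left-continuous supermartingale on $(0,T]$ with nonpositive mean. It converges a.s.\ and in $L^1$ as $s\downarrow0$. By Blumenthal's law the limit is a constant, and so it is nonpositive. Next, let $A_s$ be the total variation of $\bX$ on $[0,s]$. If $|\bP_s|A_s\ge c>0$ for all small $s$, then $\int_{0+}|\bP|\dif A\ge c\int_{0+}\mathrm dA/A=\infty$, contrary to admissibility. So $\liminf_{s\downarrow0}|\bP_s||\bX_s|=0$.
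\end{proof}

The first part of the next lemma says that an inconspicuous strategy earns the same against all square-integrable rules. Guarantees of this kind go back to the market games of De Meyer \cite{dm}.

\begin{lemma}\label{lem:profit}
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item If $\bX$ is inconspicuous and $\sup_t|\bP_t|\in L^2$, then $\bX$ is admissible and $\dE\Pi_T=\dE[\vt^\top\bY_T]$.
\item In any equilibrium, $\bY$ is an $\sF^M$-semimartingale. Its martingale part $\hat\bY$ is the order flow of a strategy on the same space, and $\dE\Pi_T\le\dE[\vt^\top\hat\bY_T]\le V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\begin{equation}\label{eq:wealth}
\Pi_t=\vt^\top\bY_t-\int_0^t\bP_s^\top\dif\bY_s-\int_0^t(\vt-\bP_s)^\top\dif\bZ_s .
\end{equation}
The integrals are square-integrable martingales, in $\sF^M$ and $\sG$ respectively, and $|\vt|\sup_t|\bY_t|$ is integrable.

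(ii) A semimartingale remains one in any smaller filtration to which it is adapted \cite{str}. So $\bY=\hat\bY+\hat\bX$, where $\hat\bY$ is an $\sF^M$-martingale with bracket $\int\sig^2\dif t$, and $\hat\bX$ is continuous, $\sF^M$-adapted, and of finite variation. Thus $\hat\bY$ is the order flow of $\bX-\hat\bX$. The law of $(\vartheta,\int\sig^{-1}\dif\hat\bY)$ lies in $\cC$, so $\dE[\vt^\top\hat\bY_T]\le V$.

By rationality we may replace $\bP_s$ by $\bm_{s-}$ in the wealth. Let $\tau_k$ be the first time the variation of $\hat\bX$ reaches $k$, or $T$ if there is none. By optional projection, $\dE\int_0^{\tau_k}(\vt-\bm_{s-})^\top\dif\hat\bX_s=0$. The identity \eqref{eq:wealth} for $\bX-\hat\bX$ then gives $\dE\Pi_{\tau_k}=\dE[\vt^\top\hat\bY_{\tau_k}]$. Conclude by Fatou's lemma.
\end{proof}

\subsection{Properties of the equilibrium}

To exclude jumps we need a fact about all times of a martingale path at once. Results of this type are familiar from the study of Brownian slow points \cite{dav}.

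\begin{lemma}\label{lem:slow}
Let $L^1,\dots,L^N$ be continuous martingales with $\mathrm d\langle L^i\rangle_t\le\kappa^2\dif t$. Almost surely, for every $t\in(0,T]$,
\[
\liminf_{s\uparrow t}\ \sum_{i=1}^N\frac{|L^i_t-L^i_s|}{\sqrt{t-s}}\le6N\kappa .
\]
\end{lemma}

\begin{proof}
Let $T=\kappa=1$, and let $L$ be one component, extended as a constant to negative times. For signs $\e_1,\dots,\e_k$, the sum $\sum_{j=1}^k\e_j2^{j/2}(L_t-L_{t-2^{-j}})$ is the integral against $L$ of a deterministic function whose squared $L^2$ norm is at most $\sum_{i,j\le k}2^{-|i-j|/2}\le6k$. By the exponential martingale inequality, it exceeds $6k$ with probability at most $e^{-3k}$. There are $8^k$ choices of the signs and of a multiple $t\in(0,1]$ of $4^{-k}$. By the Borel--Cantelli lemma, for large $k$ and all such $t$,
\[
\sum_{j=1}^k2^{j/2}|L_t-L_{t-2^{-j}}|\le6k .
\]
Since $L$ is $\frac13$-H\"older, moving $t$ by $4^{-k}$ changes this sum by $O(2^{-k/6})$. Add the $N$ components, divide by $k$, and let $k\to\infty$.
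\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
\emph{Step 1: equality in the It\^o inequality.} By \eqref{eq:feas}, $\varphi_t(\bY_t+\bz)$ is bounded below, uniformly in $t$, by an integrable variable. The integral in Lemma~\ref{lem:ito} is an $\sF$-local martingale, so Fatou's lemma gives \eqref{eq:shift}. Put $U_t=\varphi_t(\bY_t)$. The law of $(\vartheta,\int\sig^{-1}\dif\bY)$ lies in $\cC$, so \eqref{eq:feas} and \eqref{eq:dualbound} give, for $0<s<t$,
\[
V-\dE\psi\le\dE U_T\le\dE U_t\le\dE\Big[U_s+\int_s^t\nabla\varphi_r(\bY_r)^\top\dif\bY_r\Big]\le\dE U_s\le V-\dE\psi .
\]
Equality holds throughout. Thus $U$ is a martingale, $U_T+\psi=\vt^\top\bY_T$, and Lemma~\ref{lem:ito} is an equality for $\bz=0$. By \eqref{eq:feas}, $\vt\in\partial\varphi_T(\bY_T)$. Then \eqref{eq:shift} with $t=T$ yields $\varphi_s(\bY_s+\bz)\ge U_s+\bz^\top\bm_s$. Taking rational $\bz$, we obtain
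\begin{equation}\label{eq:sub}
\bm_s\in\partial\varphi_s(\bY_s)\quad\text{a.s., for each }s>0 .
\end{equation}

\emph{Step 2: the integrand.} The equality in Lemma~\ref{lem:ito} holds for every rational translate and dilate of $\rho$. Hence, for a.e.\ $(r,\omega)$, all these densities give the same value of $\nabla\varphi_r(\bY_r)$. By \eqref{eq:grad}, the support function of $\partial\varphi_r(\bY_r)$ then has an a.e.\ constant gradient, so this set is a single point. With \eqref{eq:sub} and left continuity, almost surely
\begin{equation}\label{eq:U}
U_t-U_s=\int_s^t\bm_{r-}^\top\dif\bY_r,\qquad 0<s\le t\le T .
\end{equation}

\emph{Step 3: differentiability at all times.} For rational $\e>0$, let $\bm^\e$ be the adapted step process that is reset to $\bm$ whenever the two differ by at least $\e$. It has finitely many steps. Put $L^\e=\e^{-1}\int(\bm_{r-}-\bm^\e_{r-})^\top\dif\bY_r$. Fix a path on which \eqref{eq:U} holds, \eqref{eq:sub} holds at rational times, and the conclusion of Lemma~\ref{lem:slow} holds for every $(\bY,L^\e)$.

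Let $t\in(0,T]$ and $\bp\in\partial\varphi_t(\bY_t)$. By left continuity, also $\bm_{t-}\in\partial\varphi_t(\bY_t)$. Therefore
\[
\varphi_t(\by)\ge U_t+\bm_{t-}^\top(\by-\bY_t)+\big((\bp-\bm_{t-})^\top(\by-\bY_t)\big)^+ .
\]
Insert this in \eqref{eq:super} at the point $\bY_s$ to get
\begin{equation}\label{eq:kink}
\bm_{t-}^\top(\bY_t-\bY_s)-(U_t-U_s)\ge\int\big((\bp-\bm_{t-})^\top(\bY_s-\bY_t+\bx)\big)^+\gamma_{s,t}(\mathrm d\bx).
\end{equation}
With $K=7(n+1)\kappa$, there are times $s\uparrow t$ at which $|\bY_t-\bY_s|+|L^\e_t-L^\e_s|\le K\sqrt{t-s}$. Take one so close to $t$ that $\bm^\e$ is constant on $[s,t)$. By \eqref{eq:U}, the left side of \eqref{eq:kink} equals
\[
(\bm_{t-}-\bm^\e_{t-})^\top(\bY_t-\bY_s)-\e(L^\e_t-L^\e_s)\le\e K\sqrt{t-s}.
\]
The right side is at least $c|\bp-\bm_{t-}|\sqrt{t-s}$, where $c=\dE(\xi/\kappa-K)^+>0$ for a standard normal $\xi$. Since $\e$ is arbitrary, $\partial\varphi_t(\bY_t)=\{\bm_{t-}\}$.

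\emph{Step 4: continuity.} For $t<T$ and rational $r>t$ we have $\varphi_t(\by)\ge\varphi_r(\by)\ge U_r+\bm_r^\top(\by-\bY_r)$. Let $r\downarrow t$. As $U$ is continuous by \eqref{eq:U}, we get $\bm_t\in\partial\varphi_t(\bY_t)$, so $\bm_t=\bm_{t-}$. At $T$, Steps 1 and 3 give $\vt=\bm_{T-}$, and hence $\bm_T=\vt$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:other}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bX^*$ from Theorem~\ref{thm:impl}, which gives (i). The rule is bounded when $\vt$ is, by Proposition~\ref{prop:dual}. Proposition~\ref{prop:contact} with $\sF=\sF^M$ gives (ii), and hence rationality. By Doob's inequality and Lemma~\ref{lem:profit}(i), $\bX^*$ is admissible and $\dE\Pi_T(\bX^*)=V\ge\dE\psi$. Proposition~\ref{prop:upper} then forces $\dE[\Pi_T(\bX^*)\mid\vartheta]=\psi$, and shows that no admissible strategy does better. Since \eqref{eq:feas} is an equality at $(T,\bY^*_T)$, (iii) follows.

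For (iv), subtract the martingales $\varphi_t(\bY^*_t)$ and $\bz^\top\bm_t$ from \eqref{eq:shift}. For (v), recall Alexandrov's theorem that a finite convex function has a second-order expansion at almost every point. Given $\vartheta$, the function $\varphi_t$ is fixed and $\bY^*_t$ has a density. So $\Lam_t$ exists a.s., and $2c_t(\e\bz)/\e^2\to\bz^\top\Lam_t\bz$ as $\e\to0$. Apply the conditional Fatou lemma to (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
By Lemma~\ref{lem:profit}(i), $\bX^*$ is admissible for $\bfP$ and earns $V$ against it. By optimality of $\bX$ and Lemma~\ref{lem:profit}(ii),
\[
V\le\dE\Pi_T(\bX)\le\dE[\vt^\top\hat\bY_T]\le V .
\]
Apply Proposition~\ref{prop:contact} to $\hat\bY$ and the filtration $\sF^M$ of the given equilibrium.
\end{proof}

\section{Verification details}\label{app:ver}

\subsection{Proof of Proposition~\ref{prop:forecast}}

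Let $g(x,r)=\dE|x+\sqrt{a(r)}\,\xi|$ for a standard normal $\xi$, and let $V_0=\dE g(\zeta_1,\zeta_1)$.

\emph{Step 1: the insider can almost earn $V_0$.} Let $\delta=1/k$. Set $\beta_{i\delta}=W_{(i+1)\delta}-W_\delta$ for $0\le i\le k$, interpolate by independent Brownian bridges, and continue on $[1,2]$ by an independent Brownian motion. The increments of $\beta$ after $i\delta$ are independent of $(\cT_0,W_{\cdot\wedge(i+1)\delta},\beta_{\cdot\wedge i\delta})$. So $\beta$ is a Brownian motion in the filtration of $(\bR,\beta)$. Put $Y=\int\sigma\dif\beta$ and $\tilde v=\operatorname{sgn}Y_2$. Reversing the signs of all the Gaussian ingredients fixes $\bR$ and reverses $\tilde v$, so $(\bR,\tilde v)$ has the right law.

Enlarge the filtration initially by $(\cT_0,W,\beta_2)$, which determines $(\bR,\tilde v)$. Then $\beta$ is a finite chain of Brownian bridges, hence a Brownian motion plus a drift of finite variation. Thus $Y$ is the order flow of an inconspicuous strategy. By Lemma~\ref{lem:profit}(i), against any bounded rule it earns
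\[
\dE|Y_2|=\dE g(|W_{1+\delta}-W_\delta|,|W_1|)\longrightarrow V_0\qquad(\delta\to0).
\]

\emph{Step 2: the case of equality.} Consider an equilibrium with a bounded rule. By Step 1 and Lemma~\ref{lem:profit}(ii),
\begin{equation}\label{eq:chain}
V_0\le\dE[\tilde v\hat Y_2]\le\dE|\hat Y_2|=\dE g(|\hat Y_1|,\zeta_1).
\end{equation}
The variables $|\hat Y_1|$ and $\zeta_1$ have the same law. Up to terms that depend only on this law, the last expectation is
\[
\int_0^\infty\!\!\int_0^\infty\partial_x\partial_rg(x,r)\,\dP(|\hat Y_1|>x,\ \zeta_1>r)\dif x\dif r .
\]
Since $\partial_xg=2\Phi(x/\sqrt{a(r)})-1$, the mixed derivative is strictly positive. The probability is at most $\dP(\zeta_1>x\vee r)$, with equality for a.e.\ $(x,r)$ only if $|\hat Y_1|=\zeta_1$ a.s. Hence \eqref{eq:chain} forces $|\hat Y_1|=\zeta_1$ and $\tilde v=\operatorname{sgn}\hat Y_2$.

\emph{Step 3: the earlier dates.} For rational $q\in[0,1]$, let $\tau=\min(\cT_0\cap[q,1])$. It is a stopping time, as $\{\tau\le t\}=\{\ell_t\ge q\}$. Put
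\[
\eta=\hat Y_1^2-1=\zeta_1^2-1,\qquad \eta_1=\hat Y_\tau^2-\tau=\dE[\eta\mid\sF^M_\tau],\qquad \eta_2=\zeta_\tau^2-\tau .
\]
The variable $\eta_2$ is $\sF^M_\tau$-measurable. From the law of $\bR$, we have $\dE[\eta_1\eta_2]=\dE[\eta\eta_2]=\dE\eta_2^2=2\dE\tau^2$. Also, $\eta$ is centered and independent of $\tau$, so
\[
\dE\eta_1^2=4\int_0^1\dE[\1_{\{t<\tau\}}\hat Y_t^2]\dif t=4\int_0^1\dE[\1_{\{t<\tau\}}(\eta+t)]\dif t=2\dE\tau^2 .
\]
Therefore $\eta_1=\eta_2$, that is, $|\hat Y_\tau|=\zeta_\tau$. These times are dense in $\cT_0$, on which both sides are continuous. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take the market of section~\ref{sec:forecast}; its calendar is $\cT_0\cup\{2\}$. If $\Gamma<\infty$ a.s., Theorem~\ref{thm:main} gives an equilibrium with a bounded rule.

Conversely, suppose that such an equilibrium exists. On $[0,1]$ the process $\hat Y-B$ has finite variation. By Tanaka's formula, $|\hat Y|=B'+A$, where $A$ has finite variation and $B'=\int\operatorname{sgn}(\hat Y)\dif B$ is a $\sG$-Brownian motion, hence independent of $\vartheta$. By Proposition~\ref{prop:forecast}, $A=\zeta-B'$ on $\cT_0$.

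Condition on a scenario with $\Gamma=\infty$. There are times $t_0<\dots<t_l$ in $\cT_0$ for which $S=\sum_i\sqrt{t_{i+1}-t_i}$ is arbitrarily large. If $\cT_0$ is null, take endpoints of gaps. Otherwise take the first and last points of $\cT_0$ in each cell of a grid of mesh $\delta$, which gives $S\ge\mathrm{Leb}(\cT_0)/\sqrt\delta$. The total variation of $A$ is at least
\[
\sum_i\big|(\zeta_{t_{i+1}}-\zeta_{t_i})-(B'_{t_{i+1}}-B'_{t_i})\big| .
\]
Given the scenario, the terms are independent, and the sum has mean at least $\sqrt{2/\pi}\,S$ and variance at most $1$. By Chebyshev's inequality, $A$ has infinite variation a.s.\ on $\{\Gamma=\infty\}$. This event is therefore null. \qed

\end{document}
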